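# Eradication Cost and the Lifetime of Stochastic Epidemics on Undirected Networks with Weak Contacts

Claude

*Autonomous unpublished manuscript*

## Abstract

We relate the lifetime of the exact Markovian Generalized Susceptible-Exposed-Infected-Vigilant (G-SEIV) epidemic to the cost of eradicating its mean-field approximation. The network is undirected, the rates are heterogeneous but bounded, and the two infection rates have the same ratio at every node. Let $m(z)$ be the smallest number of nodes whose removal lowers the reproduction number to at most $z$. For each fixed margin $\eta$, the expected extinction time is at most $C\log N\cdot e^{Cm(1-\eta)}$. It is at least $e^{m(1+\eta)/C}$ when the reproduction number exceeds $1+\eta$ and the network is connected with weak contacts. For an unweighted graph, weak contacts means that the squared spectral radius exceeds the maximum degree times the diameter by a polylogarithmic factor. No expansion, regularity or randomness is assumed. As a consequence, when nodes can be strongly protected at bounded cost and protection is not free, the smallest logarithmic lifetime attainable by a static allocation is proportional to the budget shortfall, up to the same margins and an additive $O(\log\log N)$. We also show that the lower bound fails on directed networks.

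## I. Introduction

Resources for containing a networked epidemic are usually allocated by controlling an eigenvalue of a mean-field model. Nowzari, Preciado and Pappas [1], extending [2], did this for the G-SEIV model and computed the minimum cost of eradication by geometric programming. They left open how their approximation relates to the Markov process, and what happens when the budget is too small. These questions are linked. The Markov process always dies out, so the effect of an insufficient budget is measured by how long extinction takes. We show that, on a large class of undirected networks, the logarithm of this time is governed by the eradication cost that remains unpaid.

For the SIS model, Ganesh, Massoulié and Towsley [3] bounded the extinction time from above through the spectral radius and from below through an isoperimetric constant. These two quantities can be far apart. Exponential survival is known on connected graphs of bounded degree at large infection rates [4], and the exponent has been studied in heterogeneously mixing populations by large-deviation methods [5], [6].

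Temporary immunity destroys the monotonicity behind most SIS arguments. For SIRS, Friedrich et al. [7] proved exponential survival on nearly regular expanders and at most polynomial survival on stars. Recent works treat sparse random graphs [8], power-law graphs [9] and connected stars [10]. On the control side, [11] constructs deterministic bounds for compartmental processes, and [12] relates the budget needed for feedback curing of SIS to the cutwidth. To our knowledge, no published result bounds the extinction exponent from both sides by one network quantity on a class as large as ours.

We make three contributions. All assume undirected contacts, bounded rates and a common ratio of the two infection rates. The lower bounds also assume the weak-contact condition (4).

1. We show that the logarithm of the extinction time lies between constant multiples of $m(1+\eta)$ and $m(1-\eta)$, up to an additive $O(\log\log N)$. The number $m$ is familiar from spectral vaccination problems [13].

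2. We show that the squared Euclidean norm of the mean-field endemic equilibrium determines the exponent in the same sense. The total prevalence does not.

3. Under the cost assumptions of Section IV-C, we minimize the logarithmic lifetime over static allocations, up to constant factors and the same margins.

Section II describes the model and Section III states the problems. Section IV contains the results, Section V gives examples, and Section VI concludes. The proof of the lower bound is in the Appendix.

### Notation and Preliminaries

We write $\rho$ for the spectral radius and $\|\cdot\|$ for the Euclidean and operator norms. Inequalities between vectors or matrices are entrywise. For a set $U$ of nodes, $K_U$ is the principal submatrix of $K$ on $U$, with $\rho(K_\emptyset)=0$, and $\mathbf 1_U$ is the indicator vector. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the numbers $b$ and $\eta$ introduced below.

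## II. Model description

There are $N\ge3$ nodes and a nonnegative contact matrix $A=[a_{ij}]$ with zero diagonal. Node $i$ has state $X_i\in\{\mathbb S,\mathbb E,\mathbb I,\mathbb V\}$. It is *infected* in states $\mathbb E$ and $\mathbb I$, and *healthy* otherwise. The transition rates are

$$
\mathbb S\xrightarrow{\Lambda_i}\mathbb E\xrightarrow{\varepsilon_i}\mathbb I\xrightarrow{\delta_i}\mathbb V\xrightarrow{\gamma_i}\mathbb S,\qquad \mathbb S\xrightarrow{\theta_i}\mathbb V,\qquad
\Lambda_i=\beta_i\sum_j a_{ij}\big(\mathbf 1_{X_j=\mathbb E}+\chi\mathbf 1_{X_j=\mathbb I}\big). \tag{1}
$$

This is the model of [1] with $\beta_i^E=\beta_i$ and $\beta_i^I=\chi\beta_i$.

**Assumption 1** *The matrix $A$ is symmetric. For some $b\ge1$ we have $\rho(A)\le b$, $\theta_i\in[0,b]$, and $\beta_i,\varepsilon_i,\delta_i,\gamma_i,\chi\in[1/b,b]$.*

For an unweighted graph, one takes $A$ to be the adjacency matrix divided by its spectral radius. Define

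$$
\tau_i=\frac{\gamma_i}{\gamma_i+\theta_i},\qquad q_i=\frac1{\varepsilon_i}+\frac{\chi}{\delta_i},\qquad r_i=\tau_i\beta_iq_i,\qquad K_{ij}=\sqrt{r_i}\,a_{ij}\sqrt{r_j}. \tag{2}
$$

The symmetric matrix $K$ is similar to the next-generation matrix $[\tau_i\beta_ia_{ij}q_j]$. The eradication condition of [1] is $\rho(K)<1$.

It will be convenient to observe the infected nodes only.

**Lemma II.1 (Filtered process)** *Give each healthy node a number $s_i\in[0,1]$, initially $\mathbf 1_{X_i=\mathbb S}$, that evolves by*

$$
\dot s_i=(\gamma_i+\theta_i)(\tau_i-s_i)-\Lambda_is_i(1-s_i). \tag{3}
$$

*Let a healthy node become exposed at rate $s_i\Lambda_i$, let infected nodes progress as in* (1)*, and set $s_i=0$ during infection and at recovery. Then the sets of nodes in states $\mathbb E$ and $\mathbb I$ evolve with the same law as in* (1)*.*

*Proof:* In (1), condition on the history of these two sets. Each $\Lambda_i(\cdot)$ is then a known function, and the likelihood factorizes over the nodes. While node $i$ is healthy, the unnormalized weights $u,v$ of $\mathbb S,\mathbb V$ satisfy $\dot u=\gamma_iv-(\theta_i+\Lambda_i)u$ and $\dot v=\theta_iu-\gamma_iv$. Hence the conditional probability $s_i=u/(u+v)$ satisfies (3). The infection intensity in the observed filtration is $s_i\Lambda_i$, and the intensities determine the law [14]. ■

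## III. Problem formulation

Let $T$ be the first time at which no node is infected. Let $\overline T=\max_x\mathsf E_xT$, where the maximum is over initial states.

**Problem III.1 (Lifetime)** Determine the order of $\log\overline T$ from the network and the rates.

**Problem III.2 (Budget-constrained lifetime)** Given node costs $c_i(\beta_i,\theta_i,\delta_i)$ and a budget $B\ge0$, minimize $\overline T$ over static allocations with $\sum_ic_i\le B$.

The answers involve two measures of the effort needed for eradication:

$$
m(z)=\min\{|H|:\rho(K_{H^c})\le z\},\qquad \mathcal C(z)=\min\Big\{\sum_ic_i:\rho(K)\le z\Big\}.
$$

The first refers to a fixed allocation, and the second is a minimum over allocations. For box constraints and costs that are posynomial in $(\beta_i,\tau_i,\delta_i)$ up to additive constants, $\mathcal C(z)$ is the value of a geometric program, as in [1, Theorem IV.7].

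Let $D$ be the diameter of the contact graph and $a_{\min}$ the smallest positive entry of $A$. Put

$$
\omega=\max\Big\{\max_{i,j}a_{ij},\ \max_i\sum_ja_{ij}^2\Big\},\qquad \mathcal D=D\log(N+1/a_{\min}).
$$

We say that the network has *weak contacts with exponent $C$* if it is connected and

$$
\omega\,\mathcal D\,(2\log N)^{C}\le1. \tag{4}
$$

For an unweighted graph with spectral radius $\lambda$ and maximum degree $\Delta$, we have $\omega=\Delta/\lambda^2$. Thus (4) holds if $\lambda^2\ge\Delta D(2\log N)^{C+1}$. For comparison, every graph satisfies $\lambda^2\ge\Delta$.

## IV. Lifetime and eradication cost

### A. The extinction time

**Theorem IV.1 (Solution to the lifetime problem)** *For every $b\ge1$ and $\eta\in(0,1/2)$ there is a constant $C$ such that the following hold under Assumption 1.*

*(i) $\overline T\le C\log N\cdot\exp\big(C\,m(1-\eta)\big)$.*

*(ii) Suppose that the network has weak contacts with exponent $C$ and that $\rho(K)>1+\eta$. Put $m=m(1+\eta)$. Then*

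$$
\mathsf E_xT\ge e^{m/C}
$$

*for every state $x$ with at least one infected node. If all nodes are infected in $x$, then $\mathsf P_x(T\le e^{m/C})\le e^{-m/C}$.*

Part (i) estimates the chance that an optimal removal set escapes infection by luck. The same idea is applied to the center of a star in [7].

*Proof:* Part (ii) is proved in the Appendix. For (i), choose $H$ with $|H|=m(1-\eta)$ and $\rho(K_U)\le1-\eta$, where $U=H^c$. We use the filtered process. By (3), $s_i(t)\le\tau_i+e^{-t/b}$, so $s_i\le(1+\eta/2)\tau_i$ after a constant time.

Let $P_i^E,P_i^I$ be the probabilities of the two infected states. Set

$$
h_i=\frac{\sqrt{r_i}}{q_i},\quad \kappa_i=\frac1{\varepsilon_iq_i},\quad u_i=\frac{\varepsilon_iP_i^E}{h_i},\quad v_i=\frac{\delta_iP_i^I}{h_i},\quad f_i=\kappa_iu_i+(1-\kappa_i)v_i.
$$

Note that $\kappa_i$ and $1-\kappa_i$ are at least $c$. After that constant time,

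$$
\dot u_i/\varepsilon_i\le(1+\eta/2)(Kf)_i-u_i,\qquad \dot v_i/\delta_i=u_i-v_i.
$$

Define

$$
F=\sum_{i\in U}\Big(\frac{u_i^2}{\varepsilon_i}+\frac{(1-\kappa_i)v_i^2}{\delta_i}\Big),\qquad F_1=\sum_{i\in U}\big(\kappa_iu_i^2+(1-\kappa_i)v_i^2\big)\ge\|f_U\|^2.
$$

The inequality $2u(u'-u)\le u'^2-u^2$ gives

$$
\dot F\le\big((1-\eta/2)\sqrt{F_1}+C\|f_H\|\big)^2-F_1\le-cF+C\|f_H\|^2. \tag{5}
$$

Since $F\le CN$ and $\|f_H\|^2\le C|H|$, we have $F(t')\le C(|H|+1)$ at time $t'=C\log N$.

Now modify the filtered process by suppressing infections in $H$ after time $t'$. Inequality (5) still holds, and $f_H$ decays exponentially. Therefore

$$
\|f(t)\|^2\le C(|H|+1)e^{-c(t-t')}.
$$

It follows that the modified process is extinct at time $t''=t'+C\log N$ with probability at least $1/2$. The variable $Y=\int_{t'}^{t''}\sum_{i\in H}s_i\Lambda_i\,dt$ has mean at most

$$
C\sqrt{|H|}\int_{t'}^\infty\|f\|\,dt\le C(|H|+1).
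$$

By Markov's inequality, extinction and $Y\le C(|H|+1)$ hold together with probability at least $1/4$.

On paths with no infection in $H$ during $[t',t'']$, the original law has density $e^{-Y}$ with respect to the modified law. Thus $\mathsf P_x(T\le t'')\ge\frac14e^{-C(|H|+1)}$ for every $x$. The Markov property of (1) now gives (i). ■

**Remark IV.2 (SIRS)** The theorem also holds for the model with one infectious stage, in which $\mathbb E$ passes directly to $\mathbb V$ and $q_i=1/\varepsilon_i$. One deletes all terms belonging to $\mathbb I$ from the proofs. The only other change is that the exposed case of Lemma A.5 now requires $e^{\iota}(1+\ell)\varepsilon_j+2\zeta\le e^{2\iota}\varepsilon_j$, which holds for the small $\ell$ and $\zeta$ used there. •

### B. The mean-field endemic equilibrium

Divide every $\beta_i$ by $z>0$ in the mean-field equations of [1]. At an equilibrium, the incidence $J_i$ satisfies

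$$
J_i=S_i\frac{\beta_i}{z}\sum_ja_{ij}q_jJ_j,\qquad S_i=\tau_i-\frac{J_i+\gamma_iP_i}{\gamma_i+\theta_i},\qquad P_i=\Big(\frac1{\varepsilon_i}+\frac1{\delta_i}\Big)J_i. \tag{6}
$$

Here $S_i$ and $P_i$ are the susceptible and infected fractions. Eliminating $S_i$ makes $J$ a fixed point of a bounded increasing map, so there is a largest solution. Denote its infected fractions by $P^*(z)$. On a connected network this vector is positive when $\rho(K)>z$, because a small multiple of the Perron vector of the next-generation matrix is a subsolution.

**Lemma IV.3** *If $0\le w\le\mathbf 1$, $Kw\ge zw$ and $0<t\le\min(1,z)$, then $\|w\|^2\le Ct^{-2}m(z-t)$.*

*Proof:* Let $H$ attain $m(z-t)$ and put $U=H^c$. Then $z\|w_U\|\le(z-t)\|w_U\|+\|K\|\sqrt{|H|}$, and $\|w_H\|^2\le|H|$. ■

**Corollary IV.4** *Suppose that Assumption 1 holds, that $\rho(K)>1+\eta$, and that the contacts are weak with a sufficiently large exponent depending on $b,\eta$. Then*

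$$
c\,\|P^*(1+\eta)\|^2\le\log\overline T\le C\,\|P^*(1-\eta)\|^2+\log\log N+C.
$$

*Proof:* The vector $w_i=J_i/h_i$ is entrywise comparable to $P^*(z)$ and satisfies $zw=\operatorname{diag}(S_i/\tau_i)Kw$.

For $z=1+\eta$, Lemma IV.3 applied to $w/C$ gives $\|P^*(z)\|^2\le Cm(1+\eta/2)$.

For $z=1-\eta$, positivity of $w$ gives $\rho(\operatorname{diag}(S_i/\tau_i)K)=z$. Remove the nodes with $S_i/\tau_i<1-\eta/2$. By (6), each has $P_i\ge c$. The remaining submatrix of $K$ has spectral radius at most $z/(1-\eta/2)\le1-\eta/2$. Hence $m(1-\eta/2)\le C\|P^*(z)\|^2$.

Apply Theorem IV.1 with margin $\eta/2$. ■

### C. Optimal allocation of an insufficient budget

**Assumption 2** *Each node chooses $(\beta_i,\theta_i,\delta_i)$ from a compact set within the bounds of Assumption 1. Its cost $c_i$ is continuous with values in $[0,b]$. Moreover:*

*(a) Each node has an option of cost zero, with $r_i=r_i^0$, and all its options satisfy $r_i\ge r_i^0e^{-bc_i}$.*

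*(b) Each node has an option with $r_i\le\underline r$. Here $4\rho(A)\sqrt{\underline r\,\overline r}\le\eta$, and $\overline r\ge\underline r$ bounds all feasible $r_i$.*

Condition (a) says that protection is not free. Condition (b) says that any node can be strongly protected.

**Theorem IV.5 (Solution to the budget-constrained problem)** *Let $\eta\in(0,1/2)$, and let Assumptions 1 and 2 hold.*

*(i) Start from an allocation attaining $\mathcal C(1-\eta)$. Return nodes to their zero-cost options, in any order, until the cost is at most $B$. The resulting allocation satisfies*

$$
\log\overline T\le C\big(\mathcal C(1-\eta)-B\big)_++\log\log N+C.
$$

*(ii) Suppose that the contacts are weak with a sufficiently large exponent depending on $b,\eta$, and that $B<\mathcal C(1+\eta)$. Then every allocation of cost at most $B$ satisfies*

$$
\log\overline T\ge c\big(\mathcal C(1+\eta)-B\big).
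$$

*Proof:* (i) By (b), $\mathcal C(1-\eta)$ is finite. Let $H$ consist of the returned nodes whose original cost was at least $\eta/(2b)$. The stopping rule gives

$$
|H|\le1+\frac{2b}{\eta}\big(\mathcal C(1-\eta)-B\big)_+.
$$

By (a), each $r_i$ outside $H$ has grown by a factor of at most $e^{\eta/2}$. So the new allocation has $\rho(K_{H^c})\le e^{\eta/2}(1-\eta)\le1-\eta/2$. Apply Theorem IV.1(i) with margin $\eta/2$.

(ii) Fix an affordable allocation and a set $H$ attaining $m(1+\eta/2)$. Give the nodes of $H$ the options in (b). The rows and columns of the new matrix that are indexed by $H$ form a perturbation of norm at most $2\rho(A)\sqrt{\underline r\,\overline r}\le\eta/2$. The new spectral radius is therefore at most $1+\eta$, and

$$
\mathcal C(1+\eta)\le B+b\,m(1+\eta/2).
$$

In particular $m(1+\eta/2)\ge1$, and Theorem IV.1(ii) applies with margin $\eta/2$. ■

## V. Examples

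In this section the nodes are identical, and $b$ is a large fixed constant.

**Example V.1 (Prevalence does not determine the exponent)** Take the complete bipartite graph with sides of sizes $k\le l$, weights $1/\sqrt{kl}$, and $r_i=4$. Then $\omega=1/k$ and $D=2$, so (4) holds once $k$ exceeds a fixed power of $\log l$. For $z\le2$ we have $k/2\le m(z)\le k$. Thus $\log\overline T$ has order $k$. By (6), the mean-field number of infected nodes has order $\sqrt{kl}$.

The next two examples use the following consequence of (1), which needs no symmetry. If $P_i(t)$ is the probability that node $i$ is infected, then

$$
P_i(t)\le Ce^{-ct}+C\int_0^te^{-c(t-u)}\sum_ja_{ij}P_j(u)\,du. \tag{7}
$$

The constants in (7) depend only on the node rates.

**Example V.2 (A diameter condition is needed)** Arrange $k=\lceil\sqrt{\log d}\,\rceil$ cliques of size $d$ in a line. Join consecutive cliques by paths with $2l+1$ interior nodes, where $l=\lceil Md/\log d\rceil$. Use weights $1/d$ and $r_i=4$. Then $m(1+\eta)\ge kd/3$ for large $d$.

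Iterating (7) bounds the infection probability near each path midpoint by $(C/d)^l+Ce^{-ct/2}$. So, with probability tending to one, no midpoint is infected during $[d^2,d^2+e^{Md/4}]$. Deleting the midpoints leaves pieces with at most $2d$ nodes. By Theorem IV.1(i), each piece dies out in mean time at most $e^{Cd}$, with $C$ independent of $M$.

For large fixed $M$ it follows that $\log\overline T=O(d)=o(m(1+\eta))$, although $\omega D\to0$. Some logarithmic factor in (4) is therefore necessary.

**Example V.3 (The lower bound fails on directed networks)** Place $2l$ layers of size $d$ around a directed cycle, with $l=\lceil10\log d\rceil$ and $r_i=1$. Join each layer completely to the next. Use weights $a/d$ for $l$ consecutive steps and $4/(ad)$ for the others, where $a$ is a small constant.

The reproduction number is $2$. It remains at least $3/2$ after any $d/4$ nodes are removed, so $m(1+\eta)\ge d/4$. Condition (4) holds for large $d$.

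By (7), the infection probability at the end of the weak stretch is at most $C2^{-l}+Ce^{-ct/2}$. After time $O(\log d)$, that layer is therefore free of infection for a further time $d$, with probability tending to one. Without that layer the network is acyclic, and (7) gives $P_i(t)\le C^{2l}e^{-ct/2}$. Hence $\overline T=O(\log d)$.

## VI. Conclusions

On connected undirected networks with weak contacts, bounded rates and a common ratio of infection rates, the effort needed to eradicate the mean-field epidemic controls the logarithmic lifetime of the Markov epidemic from both sides. This gives the eradication program of [1] a quantitative meaning even when its solution is unaffordable.

Our bounds involve unspecified constants and a margin in the threshold, so they do not resolve the critical window. We do not treat feedback policies or node-dependent ratios $\beta_i^I/\beta_i^E$. Example V.3 shows that directed networks require a different quantity, which remains to be found.

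## APPENDIX

### Proof of Theorem IV.1(ii)

We first find a large set of nodes on which infection returns to itself with amplification. We then build a concave potential on that set and transport it along an auxiliary monotone flow. The exponential of its negative, suitably scaled, is a supermartingale for the non-monotone process.

Comparing a particle system with its mean-field flow over a finite horizon is a classical device, see [15]. The use of Jensen's inequality with balanced weights is in the spirit of [16].

Throughout, $m=m(1+\eta)\ge1$ and $\iota=\eta/100$.

### A. Choosing a core

**Lemma A.1** *For every $\mathsf p\ge1$ there is $M=M(b,\eta,\mathsf p)$ with the following property. There exist $z\in[1+\eta/2,1+\eta]$, a symmetric matrix $0\le K^\circ\le K$, and $w\in[0,1]^N$ such that $K^\circ w=zw$. The set $H=\{i:w_i^2\ge1/2\}$ is nonempty, and the number $L=2\|w\|^2/|H|\ge1$ satisfies*

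$$
L\le M\log^2N,\qquad |H|\ge m\,(L/M)^{\mathsf p}. \tag{8}
$$

*Proof:* First fix $z$. We maintain a nonnegative symmetric matrix $\mu$ and a vector $w\ge0$, initially zero, such that

$$
\sum_j\mu_{ij}=zw_i^2,\qquad \mu_{ij}\le K_{ij}w_iw_j.
$$

Let $U=\{i:w_i^2<1/2\}$. If $\rho(K_U)>z$, take a nonnegative Perron vector $u$ of $K_U$ with $\max_iu_i^2=1/2$, extended by zero. Add $zK_{ij}u_iu_j/\rho(K_U)$ to $\mu_{ij}$, and add $u_i^2$ to $w_i^2$. Both relations persist, the second by Cauchy–Schwarz. Also $w\le\mathbf 1$, and $U$ strictly shrinks.

At termination, $|H|\ge m(z)\ge m$. Set $K^\circ_{ij}=\mu_{ij}/(w_iw_j)$, with $0/0=0$. Write $L(z)$ for the resulting value of $L$. By Lemma IV.3,

$$
L(z)\,m(z)\le C_1t^{-2}m(z-t)\qquad(0<t\le1). \tag{9}
$$

We now choose $z$. For integers $0\le k\le\log_2N$, put

$$
L_k=M\min(2^{k/\mathsf p},\log^2N),\qquad z_0=1+\eta,\qquad z_{k+1}=z_k-\sqrt{2C_1/L_k}.
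$$

For large $M$, the decrements sum to at most $\eta/2$, uniformly in $N$. If $L(z_k)>L_k$, then (9) gives $m(z_{k+1})\ge2m(z_k)$. Since $m(\cdot)\le N$, there is a first $k\le\log_2N$ with $L(z_k)\le L_k$. For $z=z_k$ we obtain $|H|\ge2^km\ge m(L/M)^{\mathsf p}$. ■

Fix these objects. The value of $\mathsf p$ is chosen at the end. We write $\Theta$ for any number of the form $(2L)^C$, where the exponent depends only on $b,\eta$ and not on $\mathsf p$. By (8) and (4),

$$
\Theta\,\omega\,\mathcal D\ \text{ is as small as we wish if the exponent in (4) is large enough.} \tag{10}
$$

Define $\widetilde K_{ij}=\max(K^\circ_{ij},K_{ij}/N)$ and $\tilde a_{ij}=\widetilde K_{ij}/\sqrt{r_ir_j}$. Then $A/N\le\widetilde A\le A$. Put

$$
\bar w=w+\frac1N\sum_{k\ge0}\Big(\frac{\widetilde K}{2\|K\|}\Big)^k(Kw+\mathbf 1).
$$

The second term has Euclidean norm at most $C$, and $\widetilde Kw\le zw+Kw/N$. Hence

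$$
\max(w_i,1/N)\le\bar w_i\le C,\qquad \widetilde K\bar w\le C\bar w. \tag{11}
$$

### B. An auxiliary monotone system

For $a\ge1$, let

$$
g_a(u)=u\quad(u\le1),\qquad g_a(u)=1+\frac{1-e^{-a(u-1)}}a\quad(u\ge1).
$$

This function is increasing, concave and continuously differentiable, and $\log g_a'$ is $a$-Lipschitz. For a small $\zeta\in(0,1]$, put $\phi(\lambda)=\zeta g_1(\lambda/\zeta)$. Then

$$
\min(\lambda,\zeta)\le\phi(\lambda)\le\min(\lambda,2\zeta).
$$

Define $t_0$ by $e^{-t_0/b}=\iota/2$. On $\mathbb R^{2N}$ consider

$$
\begin{aligned}
\dot x_j&=F^x_j:=e^{-4\iota}\mathbf 1_{t\ge t_0}\,\phi(\lambda_j)-e^{2\iota}\varepsilon_jx_j,\\
\dot y_j&=F^y_j:=e^{-\iota}\varepsilon_jx_j-e^{2\iota}\delta_jy_j,
\end{aligned}
\qquad p=x+\chi y,\quad \lambda_j=\tau_j\beta_j(\widetilde Ap)_j. \tag{12}
$$

We call the first term of $F_j^x$ the *input* at node $j$. Nonnegative initial data give nonnegative solutions, and these satisfy $\dot p\ge-Cp$.

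Let $k_j^E(t)$ and $k_j^I(t)$ be the values of $p_j$ without input, starting from $(x_j,y_j)=(1,0)$ and $(0,1)$ respectively. Both lie between $ce^{-Ct}$ and $Ce^{-ct}$, and $\int_0^\infty k_j^E\ge e^{-5\iota}q_j$. The input contributes to $p_j$ by convolution with $k_j^E$.

**Lemma A.2** *There is a constant $C_2\ge2$ with the following property. There exist $n,t_1\le C\log(2L)$ with $t_1\ge t_0+2$, a set $H'\subseteq H$, and a nonnegative symmetric matrix $G$ on $H'$, none of which depends on $\zeta$. The row sums $\pi_h$ of $G$ satisfy*

$$
2\le\pi_h\le\Theta,\qquad Z:=\sum_{h\in H'}\pi_h\ge|H|.
$$

*With $\zeta'=C_2^{-n}\zeta$, every nonnegative solution of* (12) *satisfies*

$$
\lambda_h(t_1)\ge\sum_{h'\in H'}G_{hh'}\min\big(\lambda_{h'}(0),2\zeta'\big),\qquad h\in H'. \tag{13}
$$

*Proof:* Let $n\ge2$ be even. Since $\dot p\ge-Cp$, the input dominates

$$
I_h^{(0)}(t)=c\,\mathbf 1_{h\in H}\,\mathbf 1_{[t_0,t_0+1]}(t)\min\big(\lambda_h(0),2\zeta'\big).
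$$

Define recursively

$$
\lambda_i^{(l+1)}=\tau_i\beta_i\sum_j\tilde a_{ij}\,k_j^E*I_j^{(l)},\qquad I^{(l+1)}=e^{-4\iota}\lambda^{(l+1)}.
$$

By (11), $\lambda_i^{(l)}\le C^{l+1}\zeta'\le\zeta$ for $l\le n$ if $C_2$ is large. These functions vanish before $t_0$. Induction therefore shows that $\lambda\ge\lambda^{(l)}$ and that the input dominates $I^{(l)}$, for each $1\le l\le n$.

To a walk $\mathbf j=(j_0,\dots,j_n)$, associate a sum $S_{\mathbf j}$ of independent times with densities proportional to $k^E_{j_1},\dots,k^E_{j_{n-1}}$. For integers $t\ge0$, put

$$
G^{t}_{hh'}=c_0e^{-9\iota n}\sum_{\mathbf j:\ j_0=h,\ j_n=h'}\ \prod_{l<n}\widetilde K_{j_lj_{l+1}}\ \mathsf P(t\le S_{\mathbf j}<t+1).
$$

Reversing walks shows that $G^t$ is symmetric.

Expand $\lambda^{(n)}$ over walks. Each interior node $j$ contributes total mass $e^{-4\iota}\tau_j\beta_j\int k_j^E\ge e^{-9\iota}r_j$. At the last node, $k^E_{h'}*\mathbf 1_{[t_0,t_0+1]}\ge c$ on $[t_0+1,t_0+2]$. So, for a small constant $c_0$,

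$$
\lambda_h(t_0+t+2)\ge\sum_{h'\in H}G^t_{hh'}\min\big(\lambda_{h'}(0),2\zeta'\big).
$$

Since $n$ is even, $(K^\circ)^n$ is positive semidefinite. Hence

$$
\mathbf 1_H^{\top}\widetilde K^n\mathbf 1_H\ge\mathbf 1_H^{\top}(K^\circ)^n\mathbf 1_H\ge z^n\frac{(\mathbf 1_H^{\top}w)^2}{\|w\|^2}\ge\frac{z^n|H|}L.
$$

Every $S_{\mathbf j}$ has mean at most $Cn$. By Markov's inequality and averaging over $t$, some integer $t\le Cn$ satisfies

$$
\mathbf 1_H^{\top}G^t\mathbf 1_H\ge\frac{c\,(e^{-9\iota}z)^n}{nL}|H|.
$$

As $e^{-9\iota}z\ge1+\eta/4$, the right side is at least $5|H|$ for a suitable even $n\le C\log(2L)$. Set $t_1=t_0+t+2$.

Repeatedly delete from $H$ any node whose row sum in the remaining submatrix of $G^t$ is less than $2$. Each deletion lowers the total sum by less than $4$. The remaining set $H'$ and submatrix $G$ therefore have $\pi_h\ge2$ and $Z\ge|H|$. Finally, (11) gives $\pi_h\le C^n\le\Theta$. ■

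We now fix

$$
\nu=3b^2,\qquad \ell=(2L)^{-C_3},\qquad \zeta=\tfrac12\,\ell\,(\iota/2)^{\nu}, \tag{14}
$$

where $C_3=C_3(b,\eta)$ is large. Then $1/\zeta$ and $1/\zeta'$ are at most $\Theta$.

### C. A concave potential

Identify a network state $X$ with the point $x_j=\mathbf 1_{X_j=\mathbb E}$, $y_j=\mathbf 1_{X_j=\mathbb I}$. If $X$ has an infected node, the solution of (12) from $X$ satisfies

$$
\lambda_h(t_1)\ge2\alpha\quad(h\in H'),\qquad \alpha=e^{-C\mathcal D}\le\tfrac12. \tag{15}
$$

To see this, follow a path of length at most $D$ from the infected node to a neighbor of $h$. Divide $[t_0,t_0+1]$ into $D$ equal intervals. At the first node, $p\ge c\zeta$ throughout this period. Each interval passes a lower bound on $p$ to the next node, valid for the rest of the period, at the cost of a factor $ca_{\min}/(ND)$. Using $\dot p\ge-Cp$ afterwards, we get

$$
\lambda_h(t_1)\ge\zeta e^{-Ct_1}(ca_{\min}/N^2)^{D+1}.
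$$

This proves (15).

Choose $\varrho=C\mathcal D$ so large that $(Z+bN)e^{-\varrho}\le\alpha$, and write $g=g_\varrho$. Define

$$
\Phi(x,y)=\sum_{h\in H'}\pi_h\,g(\lambda_h/\zeta')+e^{-\varrho}\sum_jp_j.
$$

For $0\le t\le t_1$, let $\Psi_t(x,y)$ be the value of $\Phi$ at time $t_1$ on the solution of (12) that starts from $(x,y)$ at time $t$.

**Lemma A.3** *Every network state satisfies $\Psi_0(X)\ge\min(Z,\Phi(X))$. If some node is infected, then $\Psi_0(X)\ge\alpha$. If all nodes are infected, then $\Psi_0(X)\ge Z$.*

*Proof:* If no node is infected, then $\Phi=\Psi_0=0$. Otherwise, (15) gives $\Psi_0(X)\ge\alpha$. Put

$$
u_h=\sum_{h'\in H'}\frac{G_{hh'}}{\pi_h}\min\big(\lambda_{h'}(0)/\zeta',2\big).
$$

By (13) and (15), $\lambda_h(t_1)/\zeta'\ge\max(2u_h,2\alpha)\ge u_h+\alpha$. Jensen's inequality, the symmetry of $G$, and the bound $g(\min(u,2))\ge g(u)-e^{-\varrho}$ give

$$
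\sum_h\pi_hg(u_h)\ge\Phi(X)-(Z+bN)e^{-\varrho}\ge\Phi(X)-\alpha.
$$

If $\Psi_0(X)<Z$, then $\lambda_h(t_1)/\zeta'<1$ for some $h$. At that node, $g$ has slope one on $[u_h,u_h+\alpha]$. Therefore $\Psi_0(X)\ge\sum_h\pi_hg(u_h)+2\alpha\ge\Phi(X)$.

If all nodes are infected, then $\lambda_h(0)\ge c(K^\circ w)_h\ge c\ge\zeta'$ on $H'$. So $\Phi(X)\ge Z$, and the first assertion gives $\Psi_0(X)\ge Z$. ■

Write $\xi_j=\partial\Psi_t/\partial x_j$ and $\xi'_j=\partial\Psi_t/\partial y_j$.

**Lemma A.4** *The following hold for all $t\in[0,t_1]$ and all points of $\mathbb R^{2N}$.*

*(a) We have $0<\xi_j,\xi'_j\le\Theta$ and $\xi_j\le Ce^{Ct_1}\xi'_j$. The constants in the last bound do not depend on $C_3$.*

*(b) Changing $x_j$ and $y_j$ by at most $2$ each changes $\xi_j$ and $\xi_j'$ by factors in $[e^{-\iota/2},e^{\iota/2}]$.*

*Proof:* (a) Both $\Phi$ and the input depend on $(x,y)$ only through $p$. By (11),

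$$
e^{-\varrho}\mathbf 1\le\nabla_p\Phi\le\Theta\bar w.
$$

Let $\mathbf e_j$ be the $j$th unit vector. The derivative $f$ of the trajectory $p(\cdot)$ with respect to $x_j$ solves

$$
f=k_j^E(\cdot-t)\,\mathbf e_j+\mathcal Nf,
$$

where

$$
(\mathcal Nf)_i(u)=\int_t^uk_i^E(u-v)\,e^{-4\iota}\mathbf 1_{v\ge t_0}\,\phi'(\lambda_i(v))\,\tau_i\beta_i\,(\widetilde Af(v))_i\,dv.
$$

The kernel of $\mathcal N$ lies between $0$ and $C\widetilde K$. The Neumann series gives $\xi_j=\sum_{l\ge0}\Gamma_l$, where $\Gamma_l\ge0$ is the term containing $\mathcal N^l$. By (11),

$$
\Gamma_0\ge e^{-\varrho}/\Theta,\qquad \Gamma_l\le\Theta\,(Ct_1)^l/l!,\qquad\text{so}\quad\sum_le^l\Gamma_l\le\Theta. \tag{16}
$$

The same formulas hold for $\xi_j'$, with $k_j^I$ as the initial term. Since $k_j^E\le Ce^{Ct_1}k_j^I$ on $[0,t_1]$, part (a) follows.

(b) By Gronwall's inequality, the two trajectories of $p$ differ entrywise by at most $Ce^{Ct_1A}\mathbf e_j$. Symmetry of $A$ gives

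$$
(A^l)_{ij}\le\|A\mathbf e_i\|\,\|A\|^{l-2}\,\|A\mathbf e_j\|\le\omega b^{l-2}\qquad(l\ge2),
$$

and also $a_{ij}\le\omega$. So every $\lambda_i(v)$ changes by at most $\Theta\omega$.

Consequently, the kernel of $\mathcal N$ changes by a factor of at most $e^{\vartheta}$, where $\vartheta=\Theta\omega\le1$. The gradient $\nabla_p\Phi$ changes by a factor of at most $e^{\Theta\omega\varrho}$. By Hölder's inequality and (16), the ratio of the new $\xi_j$ to the old one is at most

$$
e^{\Theta\omega\varrho}\,\frac{\sum_le^{l\vartheta}\Gamma_l}{\sum_l\Gamma_l}
\le e^{\Theta\omega\varrho}\Big(\frac{\sum_le^{l}\Gamma_l}{\sum_l\Gamma_l}\Big)^{\vartheta}
\le e^{\Theta\omega\varrho}\,(\Theta e^{\varrho})^{\vartheta}.
$$

By (10), this is at most $e^{\iota/2}$. Exchanging the two points gives the lower bound. The argument for $\xi_j'$ is the same. ■

### D. Comparison with the Markov process

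**Lemma A.5** *There is $C_4=C_4(b,\eta)\ge1$, independent of $\mathsf p$, such that $\sigma=(2L)^{-C_4}$ satisfies*

$$
\mathsf E_X\,e^{-\sigma\Phi(X(t_1))}\le e^{-\sigma\Psi_0(X)}
$$

*for every initial state $X$.*

*Proof:* We use the filtered process. Healthy nodes of low susceptibility block transmissions, and we account for this by giving them a small negative value. Set

$$
(x_j,y_j)=
\begin{cases}
(1,0)&\text{in state }\mathbb E,\\
(0,1)&\text{in state }\mathbb I,\\
(-\ell d_j^{\,\nu},0)&\text{if }j\text{ is healthy},
\end{cases}
\qquad d_j=\big(1-s_j/\tau_j-e^{-t/b}\big)_+.
$$

At time zero this is the point associated with $X$. At all times it lies below the point associated with $X(t)$. In particular, $\lambda_j\le\tau_j\Lambda_j$.

For $f\in\{x_j,y_j\}$, let $\mathcal L^-f$ be the time derivative of $f$ between jumps, plus

$$
\sum_{\text{jumps}}\text{rate}\times\big(e^{-\iota}(\Delta f)_+-e^{\iota}(\Delta f)_-\big).
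$$

We claim that, for each $j$,

$$
\xi_j\,\mathcal L^-x_j+\xi_j'\,\mathcal L^-y_j\ge\xi_jF_j^x+\xi_j'F_j^y. \tag{17}
$$

*Healthy node.* Here $\mathcal L^-y_j=0\ge F_j^y$. When $d_j>0$, equation (3) gives $\dot d_j\le-d_j/b+\Lambda_js_j/\tau_j$. An infection raises $x_j$ by at least one. For large $C_3$ we have $\ell\nu/\tau_j\le e^{-\iota}-e^{-2\iota}$. Also $\nu/b\ge e^{2\iota}\varepsilon_j+1$. Hence

$$
\mathcal L^-x_j+e^{2\iota}\varepsilon_jx_j\ge e^{-2\iota}s_j\Lambda_j+\ell d_j^{\,\nu}.
$$

We check that the right side dominates the input.

- If $t<t_0$, the input is zero.
- If $s_j\ge e^{-2\iota}\tau_j$, the first term is at least $e^{-4\iota}\tau_j\Lambda_j$, which suffices.
- If $t\ge t_0$ and $s_j<e^{-2\iota}\tau_j$, then $d_j\ge\iota/2$. The second term is at least $2\zeta$ by (14).

So $\mathcal L^-x_j\ge F_j^x$.

*Exposed node.* Here $\mathcal L^-y_j=e^{-\iota}\varepsilon_j=F_j^y$. Since $\zeta$ is small,

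$$
\mathcal L^-x_j=-e^{\iota}\varepsilon_j\ge2\zeta-e^{2\iota}\varepsilon_j\ge F_j^x.
$$

*Node in state $\mathbb I$.* Here

$$
\mathcal L^-x_j-F_j^x\ge-e^{\iota}\delta_j\ell-2\zeta\ge-C\ell,\qquad \mathcal L^-y_j-F_j^y=(e^{2\iota}-e^{\iota})\delta_j\ge c.
$$

By Lemma A.4(a), inequality (17) holds once $C_3$ is large. This proves the claim.

Now consider a jump at node $j$. By Lemma A.4,

$$
\Delta\Psi_t=\bar\xi\,\Delta x_j+\bar\xi'\Delta y_j,
$$

where $\bar\xi/\xi_j$ and $\bar\xi'/\xi_j'$ lie in $[e^{-\iota/2},e^{\iota/2}]$. The absolute values of the two summands add up to at most $\Theta$. Choose $C_4$ so that $\sigma\Theta\le1-e^{-\iota/2}$. Since $1-e^{-u}\ge u-u^2$ for $|u|\le1$, we get

$$
\frac{1-e^{-\sigma\Delta\Psi_t}}{\sigma}\ge\xi_j\big(e^{-\iota}(\Delta x_j)_+-e^{\iota}(\Delta x_j)_-\big)+\xi_j'\big(e^{-\iota}(\Delta y_j)_+-e^{\iota}(\Delta y_j)_-\big).
$$

By the definition of $\Psi_t$, we have $\partial_t\Psi_t=-\sum_j(\xi_jF_j^x+\xi_j'F_j^y)$ for $t\ne t_0$. Combining this with (17) and Dynkin's formula shows that $e^{-\sigma\Psi_t(x(t),y(t))}$ is a supermartingale on $[0,t_1]$. Finally, $\Psi_{t_1}(x(t_1),y(t_1))\le\Phi(X(t_1))$, because $\Phi$ is increasing. ■

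### E. Completion of the proof

Lemma A.3 gives $e^{-\sigma\Psi_0}\le e^{-\sigma\Phi}+e^{-\sigma Z}$ on network states. With Lemma A.5, this yields

$$
\mathsf E_X\,e^{-\sigma\Psi_0(X(t_1))}\le e^{-\sigma\Psi_0(X)}+e^{-\sigma Z}.
$$

Iterate this inequality using the Markov property of (1). Since $\Psi_0=0$ after extinction and $t_1\ge1$,

$$
\mathsf P_X(T\le t)\le e^{-\sigma\Psi_0(X)}+(t+1)e^{-\sigma Z}. \tag{18}
$$

Take $\mathsf p=C_4$ in Lemma A.1. Then (8) gives

$$
\sigma Z\ge(2L)^{-C_4}|H|\ge c\,m.
$$

We need a second lower bound on $\sigma Z$. For $h\in H$,

$$
z/\sqrt2\le(K^\circ w)_h\le C\sqrt\omega\,\|w\|.
$$

Thus $|H|=2\|w\|^2/L\ge c/(\omega L)$, and so $\sigma Z\ge1/(\Theta\omega)$. By (10), $\sigma Z$ exceeds any prescribed multiple of $\mathcal D$. Since $\sigma\alpha\ge e^{-C\mathcal D}$, we may assume that

$$
6e^{-\sigma Z/4}\le\sigma\alpha\le1.
$$

Put $t=e^{\sigma Z/2}$ in (18). If all nodes are infected, then $\Psi_0(X)\ge Z$, and

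$$
\mathsf P_X\big(T\le e^{\sigma Z/2}\big)\le3e^{-\sigma Z/2}\le e^{-\sigma Z/4}.
$$

If at least one node is infected, then $\Psi_0(X)\ge\alpha$, and

$$
\mathsf P_X\big(T>e^{\sigma Z/2}\big)\ge\sigma\alpha/2-2e^{-\sigma Z/2}\ge e^{-\sigma Z/4}.
$$

Hence $\mathsf E_XT\ge e^{\sigma Z/4}$. Since $\sigma Z\ge cm$, both assertions of Theorem IV.1(ii) follow. ■
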